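# Scheduling Energy Harvesting Devices for Federated Learning: An $\mathcal O(1/N)$ Optimality Gap for Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL) with energy harvesting devices, the server must decide in each time slot which devices upload and at what power. Zhang, Cao, and Letaief cast this problem as a Markov decision process (MDP) and stated that a relax-and-truncate policy is within $\mathcal O(1/\sqrt N)$ of the optimum for $N$ devices. We first show that this guarantee can fail, and we restore it, with a smaller constant, for a modified policy. We then prove that channel fading permits a faster rate. When the gain has a continuous fast-fading component, a new steer-and-clear policy has gap $\mathcal O(1/N)$. The constant does not depend on the horizon, all devices may be different, and no non-degeneracy, uniqueness, or stability condition is placed on the relaxed solution. Under quantization with resolution $\delta$, the gap is $\mathcal O(1/N+\delta/\sqrt N)$. An index policy attains the same rate for fading with memory when each upload costs one energy unit. Finally, we show that both terms are necessary relative to the relaxation, and that truncation cannot beat $1/\sqrt N$ even under continuous fading.

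## I. Introduction

Federated learning trains a common model from updates uploaded by many edge devices. Energy harvesting (EH) lets these devices operate without battery replacement, but it couples their decisions over time, since energy spent on a poor channel is unavailable when the channel improves. The shared uplink also couples the decisions across devices.

In [1], the authors bounded the training loss in terms of the expected number of missing updates and formulated the minimization of this number as a finite-horizon MDP. A decentralized version was studied in [2]. Because the state space is exponential in the number $N$ of devices, [1] relaxes the bandwidth limit to a time average, as in [3], [4], and truncates the resulting schedule. Its main guarantee for this policy, [1, Theorem 5], is a normalized optimality gap of at most $1/(\kappa\sqrt N)$, where $\kappa$ is the fraction of devices that can be scheduled.

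This MDP is weakly coupled, and such problems have a large literature. For a fixed horizon, the rate $\mathcal O(1/\sqrt N)$ was obtained in [5]. Gaps of order $1/N$ or smaller were proved in [6]–[9] when the relaxed solution is non-degenerate. The authors of [10] reached $\tilde{\mathcal O}(1/N)$ for identical two-action arms when that solution is unique. For the long-run average, exponentially small gaps for restless bandits were obtained in [11] under non-degeneracy and local stability. The rate $\mathcal O(1/N)$ for weakly coupled MDPs was recently established in [12] under analogous conditions. For fully heterogeneous arms, the long-run guarantees of [13], [14] are of order $1/\sqrt N$, up to logarithmic factors.

Thus the known rates below $1/\sqrt N$ rely on properties of the relaxed solution. Their constants also depend on the horizon unless stability is assumed. This matters in FL, where training lasts for many slots. It is also a real obstacle for EH devices, since one withheld upload may pay for several later ones, so that a correction can create a larger error than it removes. We show that physical properties of the channel and the battery suffice to overcome it. Our contributions are the following.

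1) We give a counterexample to [1, Theorem 5]. We then prove the gap $\frac12\sqrt{\kappa(1-\kappa)/N}$ for a modified truncation policy, with no additional assumption.

2) As our main result, we prove the gap $\mathcal O(1/N+\delta/\sqrt N)$ for heterogeneous devices with general power control, uniformly in the horizon. Here $\delta=0$ for unquantized Rayleigh fading and power. To our knowledge, this is the first horizon-uniform rate below $1/\sqrt N$ for this problem that assumes nothing about the relaxed solution.

3) For unit-energy uploads, we obtain the same rate with explicit constants when the fading has memory.

4) We show that this rate is tight relative to the relaxation, and that truncation is stuck at order $1/\sqrt N$ relative to the true optimum.

Section II describes the model, and Section III treats relaxation and truncation. Section IV develops the steer-and-clear policy, and Section V covers fading with memory. Section VI gives lower bounds, and Section VII concludes.

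*Notations:* We write $y^+=\max\{y,0\}$ and $\|Y\|_2=(\mathbb E Y^2)^{1/2}$. Distributions are row vectors, functions are column vectors, and $\circ$ is the entrywise product.

## II. System Model

### A. Communication and Energy Model

A server and $N$ devices operate for $T$ slots. At most $R=\kappa N$ devices may upload in one slot, where $1\le R<N$ is an integer.

Device $n$ has state $s_{n,t}=(m_{n,t},b_{n,t})$. The environment state $m_{n,t}$ lies in a finite set, and $b_{n,t}\in\{0,\dots,B\}$ is the battery level. The initial states are given. The channel gain is
$$h_{n,t}=h_n(m_{n,t},X_{n,t}),$$
where the fast-fading variables $X_{n,t}$ are i.i.d. exponential with mean one. The choice $h_n(m,x)=H_m$ is the finite-state Markov channel of [1]. The choice $h_n(m,x)=H_mx$ is Rayleigh fading with Markov shadowing. The server observes all $s_{n,t}$ and $X_{n,t}$ before acting. If the gain does not determine $X_{n,t}$, the server samples it from its conditional law.

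Device $n$ spends $e_{n,t}\in\{0,\dots,b_{n,t}\}$ energy units, and it is *active* if $e_{n,t}>0$. It uses the best transmission power whose computation and communication energy fit in this budget. Its update then arrives with probability $r_n(m_{n,t},X_{n,t},e_{n,t})\in[0,1]$, where $r_n(m,x,0)=0$. With harvested energy $u_{n,t}\in\{0,1,\dots\}$, the battery evolves as
$$b_{n,t+1}=\min\{b_{n,t}-e_{n,t}+u_{n,t},B\}.\tag{1}$$
The pair $(m_{n,t+1},u_{n,t})$ is drawn, independently across devices, from a known law depending only on $(n,t,m_{n,t})$. This allows heterogeneous, correlated, and time-varying harvesting.

The right-hand side of (1) is monotone in the stored energy. A policy may therefore book energy as spent without using it, and the physical battery never falls below the booked level. Throughout, $b_{n,t}$ denotes the booked level.

### B. Problem Formulation

Let $A_t$ be the number of active devices in slot $t$. Let $\Phi(\pi)$ be the expected total number of updates delivered under policy $\pi$. The objective of [1] is
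$$\min_\pi\ J(\pi)=\frac{2LG^2}{N\sqrt{KT}}\bigl(NT-\Phi(\pi)\bigr)\quad\text{s.t. } A_t\le R,\ \forall t,\tag{2}$$
where $L$, $G$, and $K$ are the smoothness constant, the gradient bound, and the number of local steps. These enter only through the prefactor. With $\pi^*$ an optimal policy, define
$$g(\pi)=\frac{\Phi(\pi^*)-\Phi(\pi)}{NT},\qquad\text{so that}\qquad J(\pi)-J(\pi^*)=2LG^2\sqrt{T/K}\;g(\pi).$$
In this notation, [1, Theorem 5] states that relax-and-truncate has $g\le1/(\kappa\sqrt N)$.

## III. Per-Slot Relaxation and Truncation

### A. Failure of the Time-Average Relaxation

The proof in [1] uses $\mathbb EA_t\le R$ in every slot, although the relaxation imposes this only on average over time. The following instance shows that the difference matters.

Take $T=2$, $\kappa=1/2$, one power level, and no harvesting. Every channel moves from a bad state to an absorbing good state, with success probabilities $0<r_1<r_2$. Each battery holds exactly the energy of one upload in the bad state.

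The time-average relaxation lets all devices wait for the second slot, so truncation delivers $Nr_2/2$ updates in expectation. Scheduling half of the devices in each slot delivers $N(r_1+r_2)/2$. Hence $g\ge r_1/4$ for every even $N$.

### B. Device Level Decomposition

We instead impose $\mathbb EA_t\le R$ for each $t$, and denote the optimal value by $\bar\Phi\ge\Phi(\pi^*)$. Given multipliers $\lambda_t$, set $V_{n,T+1}=0$ and, for $s=(m,b)$ and $0\le e\le b$,
$$Q_{n,t}(s,x,e)=r_n(m,x,e)-\lambda_t\mathbb 1_{\{e>0\}}+\mathbb E[V_{n,t+1}(s_{n,t+1})\mid s,x,e],$$
$$V_{n,t}(s)=\mathbb E\max_eQ_{n,t}(s,X,e).$$
The *regret* of an action and the *index* of a device are
$$\Gamma_{n,t}(s,x,e)=\max_{e'}Q_{n,t}(s,x,e')-Q_{n,t}(s,x,e),$$
$$I_{n,t}(s,x)=\max_{e>0}Q_{n,t}(s,x,e)-Q_{n,t}(s,x,0),$$
with $I_{n,t}=-\infty$ for an empty battery. We omit the arguments when they take their realized values. The next lemma is standard Lagrangian duality; compare [5], [6].

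**Lemma 1.** *There are multipliers $\lambda_t\in[0,1]$ and randomized rules $\bar\pi_{n,t}(e\mid s,x)$, called nominal rules, with the following properties.*

1. *Each rule uses only actions of zero regret, and it idles when $r_n(m,x,\cdot)\equiv0$. Moreover, $I_{n,t}\le1$.*
2. *Run independently, the rules attain $\bar\Phi$ and have $d_t:=\mathbb EA_t\le R$, with equality if $\lambda_t>0$.*
3. *Every policy, whether or not it obeys the bandwidth limit, satisfies*
$$\bar\Phi-\Phi(\pi)=\sum_{t=1}^T\mathbb E\,\ell_t,\qquad \ell_t:=\sum_{n=1}^N\Gamma_{n,t}+\lambda_t(R-A_t).\tag{3}$$

*Proof:* See Appendix A. ∎

### C. Truncation With Booked Batteries

To *truncate*, we silence $(A_t-R)^+$ active devices but still book their energy as spent. Let $\pi^{\rm tr}$ apply the nominal rules and truncate. Following an unconstrained virtual trajectory in this way is an idea used in [15].

**Theorem 1.** *For every instance of (2), including every instance of the model in [1],*
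$$g(\pi^{\rm tr})\le\frac12\sqrt{\frac{\kappa(1-\kappa)}{N}}.$$

*Proof:* The booked states follow the nominal rules exactly. Hence the booked count $A_t$ is a sum of independent Bernoulli variables with mean at most $R$, and $\bar\Phi-\Phi(\pi^{\rm tr})\le\sum_t\mathbb E(A_t-R)^+$. Raising the Bernoulli parameters until their sum is $R$ can only increase $\mathbb E(A_t-R)^+$. After this change, that quantity equals $\frac12\mathbb E|A_t-R|\le\frac12\sqrt{R-R^2/N}$. ∎

**Remark 1.** For the value $\kappa=0.4$ used in [1], this bound is ten times smaller than the one stated there.

## IV. Asymptotically Optimal Policy: Steer-and-Clear Approach

In this section, we first state two physical assumptions and derive two inexpensive ways of adjusting the nominal actions. We then combine them into a policy and bound its gap.

### A. Assumptions

**Assumption 1.** (Fading) *There are $x_0>0$ and $\Lambda,\delta\ge0$ such that, for all $n,m,e$, we have $r_n(m,x,e)=0$ for $x\le x_0$, and*
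$$|r_n(m,x,e)-r_n(m,x',e)|\le\Lambda|x-x'|+\delta,\quad\forall x,x'.$$

We call $\{X\le x_0\}$ an *outage* and write $\omega=1-\exp(-x_0)$ for its probability.

**Assumption 2.** (Recharging) *There is an integer $\tau\ge1$ such that, from any slot and environment state, each device harvests at least $B$ units within $\tau$ slots with probability at least $1/2$.*

**Remark 2.** For i.i.d. harvesting with $\mathbb P(u\ge1)\ge p_0>0$, Markov's inequality gives Assumption 2 with $\tau=\lceil2B/p_0\rceil$.

Assumption 1 holds for the link model of [1] under Rayleigh fading. In that model, a packet of $S$ bits sent at signal-to-noise ratio $\gamma$ succeeds with probability $\exp(-\sigma/\gamma)$. It consumes energy $SN_0\ln2\cdot\varphi(\gamma)/h$, where $N_0$ is the noise density and $\varphi(\gamma)=\gamma/\ln(1+\gamma)>1$. With $h=H_mx$ and continuous power, it follows that $r_n(m,x,e)=F(\alpha x)$ for some $\alpha=\alpha(n,m,e)\ge0$, where
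$$F(y)=\exp(-\sigma/\varphi^{-1}(y))\ \text{ for } y>1,\qquad F(y)=0\ \text{ for } y\le1.$$
The derivative $\sigma\gamma^{-2}\exp(-\sigma/\gamma)/\varphi'(\gamma)$ is continuous and vanishes as $\gamma\to0$ and as $\gamma\to\infty$, so $F$ is Lipschitz. If all $\alpha\le\alpha_{\max}$, Assumption 1 holds with $x_0=1/\alpha_{\max}$ and $\delta=0$. If quantizing the gains or powers lowers each success probability by at most $\delta$, it holds with that $\delta$.

### B. Two Inexpensive Adjustments

The last term of $Q_{n,t}$ does not depend on $x$. Assumption 1 therefore gives, for a fixed device, slot, and state, and all actions $e,e'$,
$$\bigl|[Q(x,e)-Q(x,e')]-[Q(x',e)-Q(x',e')]\bigr|\le2(\Lambda|x-x'|+\delta).\tag{4}$$
Let $a_{n,t}(s)\le1-\omega$ be the nominal probability of being active in state $s$, averaged over $X$. Define
$$\eta(c)=4\Lambda|c|/\omega+2\delta.$$

The first adjustment, *steering*, rescales the probabilities of all positive actions. That small threshold shifts have a quadratic cost under continuous rewards is familiar from stochastic knapsack problems [16]. The lemma below needs no threshold structure.

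**Lemma 2.** *Fix $n,t,s$, write $a=a_{n,t}(s)$, and let $|c|\le\omega/2$.*

1. *If $c\ge0$, then $\mathbb P(I_{n,t}(s,X)>\eta(c))\le(1-c)a$ and $\mathbb P(I_{n,t}(s,X)\ge-\eta(c))\ge(1+c)a$.*
2. *There is a rule under which every action $e>0$ has $1+c$ times its nominal probability, averaged over $X$, and whose expected regret is at most $B|c|\eta(c)$.*

*Proof:* See Appendix B. ∎

The second adjustment, *clearing*, modifies tentative actions with $\tilde A$ active devices.

- If $\tilde A>R$, it idles the $\tilde A-R$ active devices with the smallest indices.
- If $\tilde A<R$ and $\lambda_t>0$, it selects the $R-\tilde A$ idle devices with the largest indices. Each selected device with $I_{n,t}\ge-\lambda_t$ takes its best positive action.

Unlike truncation, clearing books the modified actions, so saved energy remains available.

**Lemma 3.** *Suppose that $Z\ge0$ and that the realized indices satisfy, for all $c\in[0,\omega/2]$,*
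$$\#\{n:I_{n,t}>\eta(c)\}\le(1-c)d_t+Z,\qquad\#\{n:I_{n,t}\ge-\eta(c)\}\ge(1+c)d_t-Z.\tag{5}$$
*Then clearing changes at most $|\tilde A-d_t|$ actions and yields $A_t\le R$. If $\tilde\Gamma_{n,t}$ are the regrets of the tentative actions, then*
$$\ell_t\le\sum_n\tilde\Gamma_{n,t}+|\tilde A-d_t|\left(\frac{(4\Lambda+2)Z}{\omega R}+2\delta\right).$$

*Proof:* See Appendix C. ∎

For $\delta=0$, clearing thus costs $\mathcal O(1)$ per slot if $Z$ and $|\tilde A-d_t|$ are $\mathcal O(\sqrt N)$. The purpose of steering is to keep them at this order for arbitrarily many slots.

### C. Algorithm Development

Fix a device and suppress $n$. Let $\nu_t$ be its nominal state distribution and $P_t$ its nominal transition matrix. Let $P^0_t$ be the transition matrix under idling, and put $\Delta_t=P_t-P_t^0$. Steering with parameter $c$ in state $s$ replaces the row $P_t(s,\cdot)$ by $(P_t+c\Delta_t)(s,\cdot)$.

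Steering in slot $i$ perturbs the later state distributions by some signed measure $z$. Steering afterwards with $c=-z/\nu_t$ leaves the activity unchanged to first order, and it makes $z$ evolve by $zP_t-z\Delta_t=zP_t^0$. The perturbation is then carried entirely by idle devices, and it disappears when their batteries fill.

To implement this, define
$$M=2\tau\omega^{-\tau},\quad H=1+\tau\lceil\log_2(8M)\rceil,\quad\Omega=\sum_{j=0}^{H-1}\omega^{-j},\quad\varepsilon=\frac{\kappa}{32M^2\Omega^2}.$$
Set $w_{i,i}\equiv1$, set $w_{i,t}\equiv0$ for $t\ge i+H$, and let
$$w_{i,t}(s)=-\frac{(\nu_i\Delta_iP^0_{i+1}\cdots P^0_{t-1})(s)}{\nu_t(s)},\qquad i<t<i+H,\tag{6}$$
with $0/0=0$. Since $P_t\ge\omega P^0_t$ entrywise, the numerator is a difference of two nonnegative terms, each at most $\omega^{-(t-i)}\nu_t(s)$. Hence
$$|w_{i,t}|\le\omega^{-(t-i)}.\tag{7}$$

**Algorithm 1: Steer-and-Clear Policy $\pi^{\rm sc}$**

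Compute the nominal rules and the weights (6) offline. Then, for $t=1,\dots,T$:

1. Observe the states. As functions of a new scalar signal $\xi_t$, form
$$c_{n,t}=\sum_{i\le t}\xi_iw_{n,i,t}(s_{n,t}),\qquad\mu_t=\sum_n(1+c_{n,t})a_{n,t}(s_{n,t}).$$
2. Choose the signal.
   - If $d_t<R/2$, set $\xi_t=0$ and call the slot *quiet*.
   - Otherwise, if some $\xi_t\in[-\varepsilon,\varepsilon]$ gives $\mu_t=d_t$, use it and call the slot *regular*.
   - Otherwise, call the slot *saturated*. Set $\xi_t=\varepsilon$ if $\mu_t<d_t$ on the whole interval, and $\xi_t=-\varepsilon$ if $\mu_t>d_t$ on it.
3. Observe the fading. Draw tentative actions independently, using the rules of Lemma 2 with parameters $c_{n,t}$.
4. Clear if the slot is regular, and truncate otherwise.

By (7), $|c_{n,t}|\le\varepsilon\Omega\le\omega/2$, so Step 3 is well defined.

### D. Optimality Gap of the Steer-and-Clear Policy

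**Theorem 2.** *Under Assumptions 1 and 2, there is a constant $C$ depending only on $(\kappa,B,\omega,\Lambda,\tau)$ such that, for all $N$, all $T$, and all initial states,*
$$g(\pi^{\rm sc})\le\frac{\bar\Phi-\Phi(\pi^{\rm sc})}{NT}\le C\left(\frac1N+\frac{\delta}{\sqrt N}\right).$$
*In particular, if $\delta=0$, then*
$$J(\pi^{\rm sc})-J(\pi^*)\le\frac{2CLG^2\sqrt T}{N\sqrt K}.$$

*Proof:* See Appendix D. ∎

**Remark 3.** For $\delta=0$, the whole network loses a bounded expected number of updates per slot, whatever its size and the training length. The environment process need not mix, and $C$ does not depend on its number of states. The constant is polynomial in $1/\kappa$, $B$, $\Lambda$, $M$, and $\Omega$, where $\ln\Omega=\mathcal O(\tau^2\ln^2(2/\omega))$. It is therefore large for slow recharging, and Theorem 1 can give the better bound at moderate $N$.

**Remark 4.** With finitely many gains, the relaxation is a linear program of size linear in $NT$. When $\delta=0$, replacing $x$ by $\min\{\lfloor Nx\rfloor/N,\ln N\}$ changes the value of any policy by at most $2\Lambda$ per slot. The rounded model satisfies Assumption 1 with $\delta=\Lambda/N$. A linear program of polynomial size thus suffices for the rate $\mathcal O(1/N)$.

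## V. Fading With Memory: An Index Policy

In this section, the current fading may influence the next environment state. In exchange, we restrict the energy cost of an upload.

**Assumption 3.** (Unit Energy and Smooth Memory) *The actions are $e\in\{0,1\}$. Harvests are independent across slots and independent of the channels. The law of $m_{n,t+1}$ depends on $(n,t,m_{n,t},X_{n,t})$, and replacing $x$ by $x'$ changes it by at most $\Lambda|x-x'|+\delta$ in total variation.*

Taking $m_{n,t}$ to be the previous gain, and generating the current gain as a quantile of $X_{n,t}$, gives the finite-state Markov channel of [1]. For its transition matrix $(\psi^{(i,j)})$, the channel conditions in Assumptions 1 and 3 hold if:

- each row puts mass at least $\omega$ on the lowest gains, where no upload succeeds;
- adjacent gains differ by at most $\delta$ in success probability, and their rows by at most $\delta$ in total variation;
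- $\psi^{(i,j)}\ge(\delta/\Lambda)\sum_{k\ge j}\psi^{(i,k)}$ for all $i,j$.

The last condition makes each gain occupy an $x$-interval of length at least $\delta/\Lambda$.

The policy $\pi^{\rm ind}$ maximizes $\sum_{n:e_{n,t}=1}(I_{n,t}+\lambda_t)$ subject to $A_t\le R$. This is the Lagrangian index rule of [5], with the following tie-breaking. The server simulates a virtual copy of each device, which follows the nominal rule under the same channels and harvests. Among the maximizers, it selects one that disagrees with the fewest virtual actions.

**Theorem 3.** *Under Assumptions 1–3, for all $N$, all $T$, and all initial states,*
$$g(\pi^{\rm ind})\le\frac{\bar\Phi-\Phi(\pi^{\rm ind})}{NT}\le\frac{12(2\Lambda+1)M^2}{\omega\kappa N}+\frac{4M\delta}{\sqrt N}.$$

*Proof:* See Appendix E. ∎

## VI. Lower Bounds

We now show that our comparison with $\bar\Phi$ is tight and that truncation cannot achieve the new rate. Let $N$ be even, $\kappa=1/2$, and $B=1$. The batteries start full, and every device harvests one unit per slot. For $0\le\delta\le1/2$, let the success probability of an upload be
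$$r(x)=\tfrac12\min\{1,(x-\tfrac14)^+\}+\delta\mathbb 1_{\{x>\ln2\}}.$$
Assumptions 1–3 hold with $x_0=1/4$, $\Lambda=1/2$, and $\tau=1$.

**Theorem 4.** *In this instance, every feasible policy satisfies*
$$\frac{\bar\Phi-\Phi(\pi)}{NT}\ge\frac1{64N}+\frac{\delta}{14\sqrt N}.$$
*If $\delta=0$, every policy that only removes devices from the relaxed schedule has $g(\pi)\ge\frac1{35\sqrt N}-\frac CN$ for an absolute constant $C$. This includes the policy of [1].*

*Proof:* See Appendix F. ∎

**Remark 5.** Theorems 2 and 4 show that the worst-case normalized relaxation gap has order exactly $1/N+\delta/\sqrt N$. They do not exclude efficient policies that come closer than this to $\Phi(\pi^*)$.

## VII. Conclusion

We have improved the optimality gap for scheduling and power control in EH FL from $\mathcal O(1/\sqrt N)$ to $\mathcal O(1/N)$ under continuous fading, uniformly in the horizon and for heterogeneous devices. Fading makes small adjustments inexpensive, and recharging removes their later effects. We have also repaired the $\mathcal O(1/\sqrt N)$ guarantee in the general model. The rate $\mathcal O(1/N)$ remains open when several energy levels are combined with fast fading that has memory.

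## Appendix

### A. Proof of Lemma 1

Describe device $n$ by $y_{n,t}(s,x,e)=\mathbb P(s_{n,t}=s,e_{n,t}=e\mid X_{n,t}=x)$. Impose the linear flow equations, and require idling wherever $r_n(m,x,\cdot)\equiv0$. The resulting set is convex and weak-* compact in $L^\infty$, and each of its points is realized by Markov rules.

The objective and the quantities $\mathbb EA_t$ are continuous linear functionals of $y$. A maximizer subject to $\mathbb EA_t\le R$ therefore exists. Permanent idling satisfies these $T$ constraints strictly. Hence there are multipliers $\lambda_t\ge0$, satisfying complementary slackness, for which this maximizer also maximizes the Lagrangian.

By backward induction, $V_{n,t}$ is nondecreasing in $b$. Thus $I_{n,t}\le1-\lambda_t$, and idling has zero regret wherever $r_n(m,x,\cdot)\equiv0$. For any policy, telescoping the Bellman equation gives
$$\sum_nV_{n,1}(s_{n,1})+R\sum_t\lambda_t-\Phi(\pi)=\sum_t\mathbb E\ell_t.$$
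A policy therefore maximizes the Lagrangian exactly when its regrets vanish almost surely. On null sets and unreachable states, we redefine the rules to satisfy property 1.

The right-hand side above is zero for these rules, and it is nonnegative for every policy with $\mathbb EA_t\le R$. This proves their optimality and (3). Finally, $\lambda_t>1$ would force $d_t=0$, contradicting complementary slackness.

### B. Proof of Lemma 2

Let $(X,e)$ have the nominal law in state $s$. Reweight this law by $1+c$ on $\{e>0\}$ and by $1-ca/(1-a)$ on $\{e=0\}$. This gives a probability law for a pair $(X',e')$, in which $e'$ has zero regret at $X'$.

Both weights lie in $[1-\theta,1+\theta]$, where $\theta=|c|/\omega\le1/2$. The survival function $S'$ of $X'$ is thus continuous, strictly decreasing, and between $(1-\theta)\exp(-x)$ and $(1+\theta)\exp(-x)$. Couple the two pairs by $S'(X')=\exp(-X)$. Then
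$$|X-X'|\le-\ln(1-\theta)\le2\theta,$$
so (4) gives $\Gamma(s,X,e')\le\eta(c)$.

In particular, $e'>0$ implies $I(s,X)\ge-\eta(c)$, and $e'=0$ implies $I(s,X)\le\eta(c)$. Applying these two facts with $c$ and $-c$, respectively, proves part 1.

For part 2, regard $f(i,j)=\mathbb P(e=i,e'=j)$, $i\ne j$, as a flow on at most $B+1$ actions. Canceling directed cycles gives an acyclic flow $\tilde f\le f$ with the same net outflows. It decomposes into paths of at most $B$ edges. Their total weight is the total variation distance $|c|a$ between the two action laws. Hence $\sum_{i,j}\tilde f(i,j)\le B|c|$.

When $e'\ne e$, play $e'$ with probability $\tilde f(e,e')/f(e,e')$. In all other cases play $e$. The net flows are unchanged, so the action played has the law of $e'$. It differs from $e$ with probability at most $B|c|$, and its regret is then at most $\eta(c)$.

### C. Proof of Lemma 3

Put $y=(4\Lambda+2)Z/(\omega R)+2\delta$. First let $c=Z/R\le\omega/2$. Then $\eta(c)\le y$, and (5) shows that at most $R$ indices exceed $y$. If $\lambda_t>0$, then $d_t=R$, and (5) also shows that at least $R$ indices are at least $-y$.

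If $\tilde A>R$, each of the $\tilde A-R\le\tilde A-d_t$ idled devices has new regret $I_{n,t}^+\le y$, and afterwards $A_t=R$.

If $\tilde A<R$ and $\lambda_t>0$, each of the $R-\tilde A=d_t-\tilde A$ selected devices has $I_{n,t}\ge-y$. Through either its new regret or an unused resource block, it contributes $\min\{\lambda_t,(-I_{n,t})^+\}\le y$ to $\ell_t$. In the remaining cases, nothing changes and $\lambda_t(R-\tilde A)=0$.

If $Z/R>\omega/2$, then $y>1$, and the same bounds follow from $I_{n,t}\le1$ and $\lambda_t\le1$. This proves the lemma.

To verify (5) below, we use a standard estimate. For independent extended-real variables $I_1,\dots,I_N$,
$$U:=\sup_y\Bigl|\#\{n:I_n>y\}-\sum_n\mathbb P(I_n>y)\Bigr|\quad\text{satisfies}\quad\|U\|_2\le4\sqrt N.\tag{8}$$
Indeed, symmetrization bounds $\|U\|_2$ by twice the norm of $\sup_y|\sum_n\epsilon_n\mathbb 1_{\{I_n>y\}}|$, where the $\epsilon_n$ are independent signs. Given the $I_n$, these are partial sums of a simple random walk, so Doob's inequality bounds that norm by $2\sqrt N$. By taking limits, $U$ also controls the counts with weak inequalities.

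### D. Proof of Theorem 2

Let $\mathcal F_t$ contain all randomness before slot $t$ and the states in slot $t$, but not its fading. Then $\xi_t$, $c_{n,t}$, and $\mu_t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the tentative count $\tilde A_t$ is a sum of independent indicators with mean $\mu_t$, so
$$\|\tilde A_t-\mu_t\|_2\le\sqrt N/2.\tag{9}$$
Clearing occurs only when $\mu_t=d_t$, and truncation does not alter booked actions. Hence at most $|\tilde A_t-\mu_t|$ booked actions differ from the tentative ones.

*Step 1: Batteries are forgotten.* Couple two nominal copies of a device that start with the same environment state, using common randomness. They merge after any $\tau$ consecutive outages during which at least $B$ units are harvested. Each block of $\tau$ slots has this property with conditional probability at least $\omega^\tau/2$. Define
$$\rho_0=1,\qquad\rho_j=(1-\omega^\tau/2)^{\lfloor(j-1)/\tau\rfloor}\quad(j\ge1).$$
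Then $\sum_{j\ge1}\rho_j=M\ge2$. Copies started in slot $t+1$ differ in slot $v>t$ with probability at most $\rho_{v-t}$. Consequently, the functions
$$\phi_{v,v}=a_v,\qquad\phi_{t,v}=\Delta_tP_{t+1}\cdots P_{v-1}a_v\quad(t<v)$$
satisfy $|\phi_{t,v}|\le\rho_{v-t}$.

*Step 2: Response to one signal.* For $i\le v$, define
$$k_{i,v}=\sum_n\sum_{t=i}^v\nu_{n,t}(w_{n,i,t}\circ\phi_{n,t,v}).$$
We claim that
$$k_{v,v}=d_v,\qquad\sum_{i<v}|k_{i,v}|\le R/8.\tag{10}$$
The first statement is immediate. For the second, fix a device, and define $z_i=0$ and $z_{t+1}=z_tP_t+(\nu_t\circ w_{i,t})\Delta_t$. Unrolling this recursion shows that the device contributes $(z_v+\nu_v\circ w_{i,v})a_v$ to $k_{i,v}$. By (6) and induction,
$$z_t=\nu_i\Delta_iP^0_{i+1}\cdots P^0_{t-1},\qquad i<t\le i+H.$$
The contribution is therefore zero for $i<v<i+H$. For $v\ge i+H$, it equals
$$\nu_i(P_i-P_i^0)P^0_{i+1}\cdots P^0_{i+H-1}P_{i+H}\cdots P_{v-1}a_v.$$

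This expression compares two coupled copies. They separate in slot $i$ with probability at most $\nu_ia_i$. Both then idle for $H-1$ slots, after which they remain apart with conditional probability at most $2^{-(H-1)/\tau}\le1/(8M)$. Step 1 applies from slot $i+H$ onward. Summing over devices gives $|k_{i,v}|\le d_i\rho_{v-i-H+1}/(8M)$, and (10) follows.

*Step 3: Deviations from the nominal distributions.* For deterministic functions $f_n$ with $|f_n|\le1$, let
$$D_v(f)=\sum_n\bigl(f_n(s_{n,v})-\nu_{n,v}f_n\bigr),\qquad f_{n,t}=P_{n,t}\cdots P_{n,v-1}f_n.$$
We claim that
$$D_v(f)=\sum_{t<v}\sum_nc_{n,t}(\Delta_{n,t}f_{n,t+1})(s_{n,t})+E_v(f),\qquad\|E_v(f)\|_2\le5M\sqrt N.\tag{11}$$

Let $\tilde s_{n,t+1}$ be the state that the tentative action would produce under the same environment and harvest. Suppressing $n$, we have
$$\begin{aligned}f_{t+1}(s_{t+1})-f_t(s_t)={}&\bigl[f_{t+1}(s_{t+1})-f_{t+1}(\tilde s_{t+1})\bigr]\\&+\bigl[f_{t+1}(\tilde s_{t+1})-\mathbb E(f_{t+1}(\tilde s_{t+1})\mid\mathcal F_t)\bigr]\\&+c_t(\Delta_tf_{t+1})(s_t).\end{aligned}$$
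Summed over $t<v$ and $n$, the left-hand side is $D_v(f)$.

The first bracket vanishes unless clearing changes the action. By Step 1, its absolute value is at most $2\rho_{v-t}$. By (9), the sum of these brackets has norm at most $M\sqrt N$.

The last term has absolute value at most $2|c_t|\rho_{v-t}\le\rho_{v-t}$. Telescoping for a single device then shows that the sum over $t$ of its second brackets is at most $2+2M+M\le4M$ in absolute value. These brackets are martingale differences, and they are conditionally independent across devices. The sums for different devices are thus orthogonal, so their total has norm at most $4M\sqrt N$. This proves (11).

Since $|c_{n,t}|\le\varepsilon\Omega$, we also obtain
$$|D_v(f)|\le2M\Omega\varepsilon N+|E_v(f)|.\tag{12}$$

*Step 4: The signals stay small.* Let $\bar\xi=\max_t\|\xi_t\|_2$. Apply (11) with $f_n=a_{n,v}$, substitute the definition of $c_{n,t}$, and split each empirical sum into its nominal mean and its deviation. This gives $\mu_v-d_v=d_v\xi_v+Y_v$, where
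$$Y_v=\sum_{i<v}k_{i,v}\xi_i+\sum_{i\le t\le v}\xi_iD_t(w_{i,t}\circ\phi_{t,v})+E_v(a_v).$$
By (7) and Step 1, the sup-norms of the functions $w_{i,t}\circ\phi_{t,v}$, maximized over devices, sum to at most $\Omega(M+1)\le2M\Omega$. Using (10), (12), $|\xi_i|\le\varepsilon$, and the value of $\varepsilon$, we get
$$\begin{aligned}\|Y_v\|_2&\le\frac R8\bar\xi+2M\Omega\bigl(2M\Omega\varepsilon N\bar\xi+5\varepsilon M\sqrt N\bigr)+5M\sqrt N\\&\le\frac R4\bar\xi+6M\sqrt N.\end{aligned}\tag{13}$$

In a slot that is not quiet, the choice of the signal ensures $\xi_v(\mu_v-d_v)\le0$. Hence $(R/2)|\xi_v|\le d_v|\xi_v|\le|Y_v|$. In a quiet slot, $\xi_v=0$. Taking norms and maximizing over $v$ yields
$$\bar\xi\le\frac{24M}{\kappa\sqrt N},\qquad\|c_{n,t}\|_2\le\Omega\bar\xi.\tag{14}$$

*Step 5: Loss per slot.* Apply (3) to the booked actions. Truncation forfeits at most $(A_t-R)^+$ further updates, where $A_t$ is the booked count. It remains to bound $\mathbb E[\ell_t+(A_t-R)^+]$, which we split into four parts.

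- *Tentative actions.* By Lemma 2, their expected total regret is at most $NB(4\Lambda\Omega^2\bar\xi^2/\omega+2\delta\Omega\bar\xi)$.

- *Regular slots.* Here $\mu_t=d_t$, so $|\sum_na_{n,t}(s_{n,t})-d_t|\le\sum_n|c_{n,t}|$. Apply part 1 of Lemma 2 and (8) conditionally on $\mathcal F_t$. They give (5) with $Z=U+2\sum_n|c_{n,t}|$, and $\|Z\|_2\le4\sqrt N+2N\Omega\bar\xi$. By Lemma 3, (9), and the Cauchy–Schwarz inequality, the additional expected loss is at most
$$\frac{(2\Lambda+1)(4+2\Omega\sqrt N\bar\xi)}{\omega\kappa}+\delta\sqrt N.$$

- *Saturated slots.* The additional loss is at most $N$. Saturation requires $|\xi_t|=\varepsilon$, so the expected contribution is at most $N\bar\xi^2/\varepsilon^2$.

- *Quiet slots.* Here $\lambda_t=0$ and $d_t<R/2$, so the additional loss is $(\tilde A_t-R)^+\le(\tilde A_t-d_t)^2/(2R)$. By (9), (13), and (14), $\|\tilde A_t-d_t\|_2\le13M\sqrt N$. The expected contribution is at most $85M^2/\kappa$.

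By (14), these four bounds sum to at most $C(1+\delta\sqrt N)$, where $C$ depends only on $(\kappa,B,\omega,\Lambda,\tau)$. Summing over $t$ proves the theorem.

### E. Proof of Theorem 3

The proof of Lemma 1 is unchanged when the transition depends on $x$.

*Step 1: Structure of the index.* We show by backward induction that $V_{n,t}(m,\cdot)$ has nonincreasing increments in $[0,1]$. If this holds at $t+1$, it also holds for
$$f(b)=\mathbb E[V_{n,t+1}(m_{n,t+1},\min\{b+u_{n,t},B\})\mid m,x].$$
The sequence $\max_eQ_{n,t}((m,b),x,e)$ equals $f(0)$ at $b=0$ and $\max\{f(b),f(b-1)+r_n-\lambda_t\}$ for $b\ge1$. Its increments are the $B$ largest numbers among $r_n-\lambda_t$ and the increments of $f$, in decreasing order. Averaging over $x$ completes the induction.

It follows that $I_{n,t}=r_n-\lambda_t-[f(b)-f(b-1)]$ is nondecreasing in $b$. Assumptions 1 and 3 give (4), so part 1 of Lemma 2 and Lemma 3 remain valid.

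*Step 2: Distance to the virtual system.* Mark virtual quantities with hats, and let $Y_t=\sum_n|b_{n,t}-\hat b_{n,t}|$. A disagreement between $e_{n,t}$ and $\hat e_{n,t}$ changes the battery distance by one. Call it *bad* if the distance increases, and *good* otherwise. There are two kinds of bad disagreement:

(a) $e=1$, $\hat e=0$, and $b\le\hat b$, in which case $I\le\hat I\le0$;

(b) $e=0$, $\hat e=1$, and $b\ge\hat b$, in which case $I\ge\hat I\ge0$.

The two kinds cannot occur together. Otherwise, swapping the two real actions would reduce the number of disagreements without lowering the objective.

If (a) occurs, the tie-breaking rule forces $I+\lambda_t>0$. Then $\lambda_t>0$ and $A_t\le R=d_t$. The bad disagreements outnumber the good ones by at most $A_t-\hat A_t\le d_t-\hat A_t$.

If (b) occurs, the tie-breaking rule forces $A_t=R\ge d_t$. The excess is then at most $\hat A_t-A_t\le\hat A_t-d_t$.

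Thus spending increases $Y_t$ by at most $|\hat A_t-d_t|$. The virtual copies are independent, so this quantity has norm at most $\sqrt N/2$. Charging never increases the distance of any device.

Let $\chi_n$ indicate that device $n$ is in outage throughout slots $t,\dots,t+\tau-1$ and harvests at least $B$ units in them. In an outage, the virtual copy idles and $I+\lambda_t\le0$, so the real device idles too. Hence $\chi_n=1$ implies that charging removes the entire distance of device $n$, and
$$Y_{t+\tau}\le\sum_n(1-\chi_n)|b_{n,t}-\hat b_{n,t}|+\sum_{j=t}^{t+\tau-1}|\hat A_j-d_j|.$$
The first sum is at most $Y_t$, and its conditional mean is at most $(1-\omega^\tau/2)Y_t$. Its conditional second moment is therefore at most $(1-\omega^\tau/2)Y_t^2$. It follows that
$$\|Y_{t+\tau}\|_2\le(1-\omega^\tau/4)\|Y_t\|_2+\tau\sqrt N/2.$$
Since $Y_1=0$, we have $\|Y_t\|_2\le\tau\sqrt N/2$ for $t\le\tau$. Induction gives $\|Y_t\|_2\le M\sqrt N$ for all $t$.

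*Step 3: Loss per slot.* Since
$$\ell_t=\sum_nI_{n,t}^++\lambda_tR-\sum_{n:e_{n,t}=1}(I_{n,t}+\lambda_t),$$
the index policy minimizes $\ell_t$ over feasible actions. We compare it with the result of clearing zero-regret tentative actions, chosen equal to the virtual ones wherever $b_{n,t}=\hat b_{n,t}$. Their count satisfies
$$\|\tilde A-d_t\|_2\le\sqrt N/2+\|Y_t\|_2\le2M\sqrt N.$$
The virtual indices are independent, and at most $Y_t$ real indices differ from them. Lemma 2, averaged over the virtual states, and (8) give (5) with $Z=U+Y_t$. Here $\|Z\|_2\le3M\sqrt N$. Lemma 3 and the Cauchy–Schwarz inequality yield
$$\mathbb E\ell_t\le\frac{12(2\Lambda+1)M^2}{\omega\kappa}+4M\delta\sqrt N,$$
and (3) completes the proof.

### F. Proof of Theorem 4

The batteries are always full. The nominal rule transmits when $X>\ln2$, with multiplier $\lambda=\frac12(\ln2-\frac14)+\frac\delta2$ and index $I=r(X)-\lambda$.

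Let $\hat A$ be the number of devices above this threshold, and put $k=(\hat A-N/2)^+$. Since $\hat A$ is binomial with parameters $N$ and $1/2$, symmetry gives $\mathbb Ek^2=N/8$. The fourth central moment of $\hat A$ is at most $3(N/4)^2$, so Hölder's inequality gives $\mathbb Ek\ge\sqrt N/(4\sqrt3)\ge\sqrt N/7$.

A feasible policy idles at least $k$ devices above the threshold. Each has regret at least $\delta/2+\frac12\min\{X-\ln2,\frac12\}$. Given $\hat A$, the excesses $X-\ln2$ are independent exponentials with mean one. Put $y=k/(2N)\le1/4$. In conditional expectation, at most $Ny=k/2$ excesses are below $y$. Consequently,
$$\mathbb E\ell_t\ge\mathbb E\left[\frac{\delta k}{2}+\frac y2\cdot\frac k2\right]\ge\frac{\delta\sqrt N}{14}+\frac1{64},$$
and (3) gives the first claim.

For $\delta=0$, the time-average relaxation has the same threshold solution. A policy that only removes devices has $A_t\le\hat A$. Since $\lambda>1/5$,
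$$\mathbb E\ell_t\ge\lambda\,\mathbb E(R-\hat A)^+\ge\sqrt N/35.$$
Theorem 2 gives $\bar\Phi-\Phi(\pi^*)\le CT$, and the second claim follows.
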